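# A Short Proof of the Minimax Rate for Estimating the KL Divergence between Discrete Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary, self-contained proof of the theorem of Han, Jiao and Weissman on the minimax risk of estimating the Kullback–Leibler (KL) divergence under a bounded likelihood ratio. The estimator is one closed-form expression applied to all counts, and its bias is an explicit integral. It involves no division into regimes, no sample splitting and no polynomial approximation. In the lower bound, one partial fraction expansion supplies the priors for both large-alphabet terms. Neither half uses a result on entropy estimation or from approximation theory. A short additional argument removes the upper bound on the sample sizes from the theorem.

**Index Terms**

KL divergence, functional estimation, large alphabets, harmonic numbers, moment matching, minimax lower bound

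## I. INTRODUCTION

Let $P=(p_1,\dots,p_S)$ and $Q=(q_1,\dots,q_S)$ be unknown distributions on $S\ge2$ symbols. We wish to estimate
$$D(P\|Q)=\sum_{i:\,p_i>0}p_i\ln\frac{p_i}{q_i}$$
from independent samples. In the *multinomial model* there are $m$ draws from $P$ and $n$ draws from $Q$, with $m,n\ge2$. In the *Poisson model* the sample sizes are independent Poisson variables with means $m$ and $n$. The symbol counts $X_i\sim\mathrm{Poi}(mp_i)$ and $Y_i\sim\mathrm{Poi}(nq_i)$ are then all independent.

As in [1], fix a constant $c>1$, let $u=u(S)\ge c$, and define
$$\mathcal U_{S,u}=\{(P,Q):p_i\le uq_i\text{ for all }i\},\qquad R_{\rm minimax}=\inf_{\hat D}\sup_{(P,Q)\in\mathcal U_{S,u}}\mathbb E\big(\hat D-D(P\|Q)\big)^2 .$$

*Notations:* $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Constants in hypotheses are arbitrary but fixed. Constants in conclusions depend only on these and on $c$. The symbols $\wedge,\vee$ stand for minimum and maximum, and $V$ is total variation distance. We abbreviate
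$$\rho=\frac1m+\frac un,\qquad \Psi=\Big(\frac{S\rho}{\ln S}\Big)^2+\frac{(\ln u)^2}{m}+\frac un .$$

### A. Background and main results

Our aim is a simple proof of the following result of Han, Jiao and Weissman [1, Theorem 1].

**Theorem 1.** *Suppose that $m\gtrsim S/\ln S$, $n\gtrsim Su/\ln S$, $u\gtrsim(\ln S)^2$ and $\ln S\gtrsim\ln(m\vee n)$. Then, in both models,*
$$R_{\rm minimax}\asymp\Big(\frac{S}{m\ln m}+\frac{Su}{n\ln n}\Big)^2+\frac{(\ln u)^2}{m}+\frac un. \tag{1}$$
*The rate is attained by an estimator that uses neither $S$ nor $u$.*

We prove the last assertion with a new estimator, in place of the one constructed in [1]. The hypotheses give $\ln m\asymp\ln n\asymp\ln S$, so the right side of (1) is of order $\Psi$.

The proof in [1] splits each sample in three and sorts the symbols into regimes. It treats small probabilities by best polynomial approximation and large ones by a third-order Taylor correction. It also imports the entropy estimator of [4], the entropy lower bound of [5], and a lower bound from [5] on polynomial approximation of the logarithm.

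Bu, Zou, Liang and Veeravalli [3] obtained the rate independently, also through regimes, best approximation and the methods of [5]. The later version [2] of [1] avoids Poissonization and sample splitting. It joins a moment-matching linear program in one regime to a bias-corrected plug-in estimator in the other.

The proof below uses only calculus and textbook inequalities, such as those of Markov, Chebyshev and Pinsker. It also yields the following extension, which is not needed for Theorem 1.

**Theorem 2.** *In both models there is an estimator, depending only on the data and on $m,n$, whose maximum risk is $\lesssim\Psi$ for all $S,m,n$ and $u\ge c$. Under the first three hypotheses of Theorem 1 alone, $R_{\rm minimax}\asymp\Psi$.*

### B. Approximation: one formula for all counts

It was observed in [1, Section III-C] and [3] that, because $p_i\le uq_i$, it suffices to approximate $\ln q_i$ within $O(1/(q_in\ln n))$. We therefore want to estimate $\ln\lambda$ from $Z\sim\mathrm{Poi}(\lambda)$ with bias at most $1/(L\lambda)$, where $L\asymp\ln S$.

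For a bounded sequence $(g_j)$ with $g_0=1$, one has
$$\frac{d}{d\lambda}\,\mathbb E\sum_{j=1}^{Z}\frac{1-g_j}{j}=\frac1\lambda-\frac{\mathbb E g_Z}{\lambda}.$$
We choose $(g_j)$ so that
$$\mathbb Eg_Z=e^{-\lambda}\,\frac{\sin^2\sqrt{L\lambda}}{L\lambda}. \tag{2}$$
The bias bound then follows for every $\lambda>0$ from $\sin^2\le1$. The variance is controlled by $\sum_j|g_j|\le e^L$.

Several ideas here have precedents. Taking $g_j=0$ for $j\ge1$ gives the harmonic-number estimators of Grassberger [6]; see also [7], [8]. Valiant and Valiant [9] build linear estimators from exponentially damped Chebyshev polynomials. Orlitsky, Suresh and Wu [10] use damped alternating series to predict unseen species. The simplification in our upper bound comes from the choice (2).

The lower bound follows the moment-matching scheme of [5], [11], [12], varying one of $P,Q$ at a time as in [1], [3]. An exposition of that scheme is [13]. Our explicit priors are related to those of Valiant and Valiant [14], who place weights on the zeros of a Laguerre polynomial with a few extra zeros adjoined. We use perfect squares, for which the estimates are elementary.

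Section II proves the upper bounds and Section III the lower bound. The four lemmas are proved in the Appendix.

## II. CONSTRUCTION OF THE OPTIMAL ESTIMATOR

We begin in the Poisson model, where $m,n$ may be any positive reals. For $Z\sim\mathrm{Poi}(\lambda)$, shifting the summation index gives
$$\mathbb E[Zh(Z)]=\lambda\,\mathbb Eh(Z+1),\qquad \mathbb E\frac1{Z+1}\le\frac1\lambda,\qquad \mathbb E\frac1{(Z+1)^2}\le\mathbb E\frac{2}{(Z+1)(Z+2)}\le\frac2{\lambda^2}. \tag{3}$$

### A. Estimator construction

Let $H_k=\sum_{j=1}^k1/j$, with $H_0=0$, and let $\gamma$ be Euler's constant.

**Estimator Construction 1.** For $L>0$ and integers $j,k\ge0$, put
$$g_j=\frac{2(-4L)^j\,j!}{(2j+2)!},\qquad \ell(k)=H_k-\gamma+\sum_{j>k}\frac{g_j}{j}.$$
The estimator is
$$\hat D_L=\frac1m\sum_{i}X_i\Big(\ell(X_i-1)-\ell(Y_i)+\ln\frac nm\Big), \tag{4}$$
where terms with $X_i=0$ are zero.

Only differences of $\ell$ occur in (4). These are finite sums, since $\ell(k)-\ell(k-1)=(1-g_k)/k$.

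### B. Estimator analysis

All we need to know about $\ell$ is contained in one lemma.

**Lemma 1.** *Let $L,\lambda>0$ and $Z\sim\mathrm{Poi}(\lambda)$. Then*
$$\eta(\lambda):=\mathbb E\ell(Z)-\ln\lambda=\int_\lambda^\infty e^{-t}\,\frac{\sin^2\sqrt{Lt}}{Lt^2}\,dt\in\Big[0,\frac1{L\lambda}\Big], \tag{5}$$
$$\mathbb E(\ell(Z)-\ln\lambda)^2\le\frac2\lambda+2e^{2L}\Big(\frac1\lambda\wedge\frac2{\lambda^2}\Big), \tag{6}$$
$$\mathbb E\big[Z^2(\ell(Z-1)-\ln\lambda)^2\big]\le2\lambda+4e^{2L}. \tag{7}$$

Fix $(P,Q)\in\mathcal U_{S,u}$ and discard the symbols with $p_i=0$, which contribute nothing. Write $\lambda_i=mp_i$ and $\mu_i=nq_i$, so that $p_i/\lambda_i=1/m$ and $p_i/\mu_i\le u/n$. Then $\hat D_L=\sum_iT_i$, where the variables
$$T_i=\frac{X_i}{m}\big(\ell(X_i-1)-\ln\lambda_i\big)-\frac{X_i}{m}\big(\ell(Y_i)-\ln\mu_i\big)+\frac{X_i}{m}\ln\frac{p_i}{q_i} \tag{8}$$
are independent.

*1) Bias:* By (3) and (5),
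$$\big|\mathbb E\hat D_L-D(P\|Q)\big|=\Big|\sum_ip_i\big(\eta(\lambda_i)-\eta(\mu_i)\big)\Big|\le\frac{S\rho}{L}. \tag{9}$$

*2) Variance:* By (7), the first term of (8) has second moment at most $2p_i/m+4e^{2L}/m^2$. By independence and (6), the second term has second moment
$$\Big(p_i^2+\frac{p_i}m\Big)\mathbb E\big(\ell(Y_i)-\ln\mu_i\big)^2\le\frac{2p_iu}{n}+4e^{2L}\Big(\frac{u^2}{n^2}+\frac{u}{mn}\Big).$$
Since $x(\ln x)^2\le1$ on $(0,1]$, the third term has variance
$$\frac{p_i}{m}\Big(\ln\frac{p_i}{q_i}\Big)^2\le\frac{p_i(\ln u)^2+q_i}{m}.$$
The variance of $T_i$ is at most three times the sum of these three bounds. Summing over $i$ gives
$$\mathrm{Var}(\hat D_L)\le12Se^{2L}\rho^2+6\rho+\frac{3(1+(\ln u)^2)}{m}. \tag{10}$$

*3) Overall performance:* If $L\le\frac14\ln S$, then $L^2e^{2L}\le e^{4L}\le S$. Thus (9) and (10) prove the following bound.

**Theorem 3.** *In the Poisson model, for all $m,n>0$, $(P,Q)\in\mathcal U_{S,u}$ and $0<L\le\frac14\ln S$,*
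$$\mathbb E\big(\hat D_L-D(P\|Q)\big)^2\le13\Big(\frac{S\rho}{L}\Big)^2+6\rho+\frac{3(1+(\ln u)^2)}{m}.$$

### C. An adaptive estimator

Write the last hypothesis of Theorem 1 as $\ln(m\vee n)\le C_0\ln S$, and take
$$L=\frac{\ln(m\vee n)}{4C_0}.$$
Then $\hat D_L$ uses neither $S$ nor $u$. Since $\ln u\ge\ln c>0$, Theorem 3 gives the upper bound in (1) for the Poisson model. Like the degree constant $c_2$ in [1], this choice depends on the fixed constant $C_0$. Section II-D removes that dependence as well.

In the multinomial model, draw independent $M\sim\mathrm{Poi}(m/2)$ and $N\sim\mathrm{Poi}(n/2)$. If $M\le m$ and $N\le n$, apply the Poisson estimator with parameters $(m/2,n/2)$ and the same $L$ to the first $M$ and $N$ observations. Otherwise output $0$.

By Chebyshev's inequality, the second case has probability at most $2/m+2/n$. Since $0\le D(P\|Q)\le\ln u\le\sqrt u$, it adds at most $2(\ln u)^2/m+2u/n$ to the risk. Averaging over $M,N$ removes the randomization without increasing the risk. This proves the upper bound and the adaptivity in Theorem 1.

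### D. Choosing $L$ from the data

This subsection proves the upper bound in Theorem 2 and is not used elsewhere. By the reduction just given, it suffices to treat the Poisson model.

Split the sample from $P$ into two independent halves by fair coin flips, and rename $m/2$ as $m$. Let $\hat S$ be the number of distinct symbols in one half. Apply (4) to the other half and the sample from $Q$, with
$$L=\tfrac14\ln(2\vee\hat S)\le\tfrac14\ln S.$$
By (10) and $S^{3/2}\lesssim(S/\ln S)^2$, the variance given $\hat S$ is $\lesssim\Psi$. It remains to bound the mean square of the conditional bias (9). Put
$$\sigma=\mathbb E\hat S=\sum_i(1-e^{-\lambda_i})\ge\frac12\sum_i(1\wedge\lambda_i).$$

Suppose $\sigma\ge\sqrt S$. Since $\mathrm{Var}(\hat S)\le\sigma$, we have $\mathbb P(\hat S<\sqrt S/2)\le4/\sqrt S$. Hence $\mathbb EL^{-2}\lesssim(\ln S)^{-2}$, and (9) suffices.

Suppose $\sigma<\sqrt S$. For every $L$, formula (5) and $e^t\ge t\vee2\sqrt t$ give
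$$0\le\eta(\lambda)\le\int_\lambda^\infty\frac{e^{-t}}{t}\,dt\le\lambda^{-1}\wedge\lambda^{-1/2}.$$
Both $\lambda_i$ and $\mu_i$ are at least $p_i/\rho$. So $p_i\eta(\lambda_i)$ and $p_i\eta(\mu_i)$ are at most $\rho\wedge\sqrt{p_i\rho}\le\rho\sqrt{1\wedge\lambda_i}$. By Cauchy–Schwarz, the squared conditional bias is at most $2\rho^2S\sigma\le2\rho^2S^{3/2}\lesssim\Psi$.

## III. MINIMAX LOWER BOUND

We assume the first three hypotheses of Theorem 1 and show that $R_{\rm minimax}\gtrsim\Psi$ in either model. This will complete the proofs of Theorems 1 and 2. Write $S'=S-1$.

We use the standard method of two fuzzy hypotheses [15, Chapter 2] in the following form.

**Lemma 2.** *For $s=0,1$, let $\pi_s$ be a prior on $\mathcal U_{S,u}$, let $F_s$ be the resulting law of the data, and let $d_s\in\mathbb R$. Put $\Delta=|d_0-d_1|$. If $\pi_s\big(|D(P\|Q)-d_s|>\Delta/4\big)\le\beta$ for both $s$, then*
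$$R_{\rm minimax}\ge\frac{\Delta^2}{32}\big(1-V(F_0,F_1)-2\beta\big).$$

### A. Minimax lower bound for the "variance"

Take $P=(p/S',\dots,p/S',1-p)$ and $Q=(q/S',\dots,q/S',1-q)$. Then $D(P\|Q)$ is the binary divergence $d(p,q)$. Put $\epsilon_0=1-c^{-1/2}$. Starting from $(p,q)=(\frac12,\frac1{2u})$, make one of two moves:

1. Decrease $p$ to $(1-\epsilon)/2$, where $\epsilon=\epsilon_0/\sqrt m$.
2. Increase $q$ to $(1+\epsilon)/(2u)$, where $\epsilon=\epsilon_0\sqrt{1\wedge(u/n)}$.

Along either segment, $\sqrt u\le u/\sqrt c\le p/q\le u$. The pair therefore stays in $\mathcal U_{S,u}$, and
$$\partial_pd=\ln\frac{p(1-q)}{q(1-p)}\ge\frac{\ln u}2,\qquad -\partial_qd=\frac pq-\frac{1-p}{1-q}\ge\frac u{\sqrt c}-1\gtrsim u.$$
So the first move changes the divergence by $\gtrsim(\ln u)/\sqrt m$. Since $n\gtrsim u$, the second changes it by $\gtrsim\sqrt{u/n}$.

In either model, the KL divergence from the data law at $(p',q')$ to that at $(p,q)$ is $m\,d(p',p)+n\,d(q',q)$. By $d(x,y)\le(x-y)^2/(y(1-y))$, this is at most $m\epsilon^2\le1$ for the first move and at most $n\epsilon^2/u\le1$ for the second. Pinsker's inequality gives $V\le1/\sqrt2$. Lemma 2, with point masses and $\beta=0$, yields
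$$R_{\rm minimax}\gtrsim\frac{(\ln u)^2}{m}+\frac un. \tag{11}$$

### B. Minimax lower bound for the "squared bias"

If $S$ is bounded by a constant, then $(S\rho/\ln S)^2\lesssim\rho^2\lesssim\rho$, and (11) already gives $R_{\rm minimax}\gtrsim\Psi$. We may thus assume that $S$ is large, and in particular that $u\ge2$.

One pair of measures will serve for both remaining terms.

**Lemma 3.** *There is an absolute constant $C$ such that, for every integer $K\ge3$, there are finitely supported probability measures $\nu_0,\nu_1$ on $[1,K^2]$ with the following properties:*

1. *Their first $K$ moments agree, and their common mean $\omega$ is at most $C$.*
2. *$|\int f\,d\nu_0-\int f\,d\nu_1|\ge1/C$ for both $f(x)=\ln x$ and $f(x)=x\ln x$.*

Our priors are obtained by normalizing random positive weights:
$$p_i=\frac{a_i}{A},\quad q_i=\frac{b_i}{B},\qquad A=\sum_{i=1}^Sa_i,\quad B=\sum_{i=1}^Sb_i,\qquad a_S=b_S=1. \tag{12}$$
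The next lemma handles the normalization and both sampling models at once.

**Lemma 4.** *Consider two priors of the form (12). Suppose that a fixed set of $S'$ of the $2S$ numbers $16ma_i,16nb_i$ are i.i.d. in $[0,K/12]$ under each prior, with the same first $K$ moments under both. Suppose that the other numbers are constants common to both priors. Then $V(F_0,F_1)\le\frac14+Se^{-K/2}$.*

*1) The priors:* Let $K=\lceil4\ln S\rceil$ and $\kappa=1\wedge\frac{u}{2K^2}$. Then $\kappa\asymp1$, because $u\gtrsim(\ln S)^2$. Under $\pi_s$, draw $W_1,\dots,W_{S'}$ i.i.d. from $\nu_s$. For $i\le S'$, use one of the following two constructions:
$$\text{(I)}\qquad a_i=\frac{\delta W_i}{S'},\qquad b_i=\frac{\delta}{\kappa S'},\qquad \delta=\kappa\wedge\frac{S'}{192mK}\asymp\frac{S}{m\ln S};$$
$$\text{(II)}\qquad a_i=\frac{\delta}{S'},\qquad b_i=\frac{2\delta W_i}{uS'},\qquad \delta=\kappa\wedge\frac{S'u}{384nK}\asymp\frac{Su}{n\ln S}.$$
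The stated orders of $\delta$ follow from the hypotheses on $m$ and $n$.

In both constructions $A\ge1$, $B\le2$, and $a_i/b_i\le u/2$ for all $i\le S$. Hence $(P,Q)$ always lies in $\mathcal U_{S,u}$. The choice of $\delta$ gives $16ma_i\le K/12$ in (I) and $16nb_i\le K/12$ in (II), for $i\le S'$. Lemma 4 therefore yields
$$V(F_0,F_1)\le\frac14+\frac1S. \tag{13}$$

*2) Separation:* Let $\bar W$ and $\bar f$ be the averages of $W_i$ and $f(W_i)$ over $i\le S'$. Then
$$D(P\|Q)=\frac1A\sum_ia_i\ln\frac{a_i}{b_i}+\ln\frac BA=\Phi(\bar W,\bar f)+\zeta,$$
where $\zeta$ is a constant not depending on $s$, and
$$\text{(I)}\qquad f(x)=x\ln(\kappa x),\qquad\Phi(x,y)=\frac{\delta y}{1+\delta x}-\ln(1+\delta x);$$
$$\text{(II)}\qquad f(x)=-\ln x,\qquad\Phi(x,y)=\frac{\delta y}{1+\delta}+\ln\Big(1+\frac{2\delta x}{u}\Big).$$
Put $v_s=\int f\,d\nu_s$ and $d_s=\Phi(\omega,v_s)+\zeta$. Since the means of $\nu_0,\nu_1$ agree, Lemma 3 gives $|v_0-v_1|\ge1/C$ in both cases. As $\delta\le1$ and $\omega\le C$, we obtain $\Delta=|d_0-d_1|\gtrsim\delta$.

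Changing first the second argument of $\Phi$ and then the first, we get
$$|D(P\|Q)-d_s|\le\delta|\bar f-v_s|+\delta(1+|v_s|)\,|\bar W-\omega|.$$
Here $W_i\le K^2$ and $|f(W_i)|\lesssim K^3$. Bounding each mean deviation by the standard deviation shows that the right side has expectation $\lesssim\delta K^5/\sqrt{S'}$ under $\pi_s$.

By Markov's inequality, Lemma 2 applies with $\beta\lesssim K^5/\sqrt{S'}$, which tends to $0$ as $S\to\infty$. Together with (13), this gives $R_{\rm minimax}\gtrsim\delta^2$ for large $S$. Combining (I), (II) and (11) proves $R_{\rm minimax}\gtrsim\Psi$. $\square$

## IV. CONCLUSIONS AND FUTURE WORK

The minimax rate follows from two explicit identities: the kernel formula (2) for the upper bound, and the partial fraction expansion (15) below for the lower bound. The hypothesis $u\gtrsim(\ln S)^2$ is used only to place the priors inside $\mathcal U_{S,u}$. The upper bound holds without it, and we do not determine the minimax rate for smaller $u$.

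## APPENDIX: PROOF OF MAIN LEMMAS

### A. Proof of Lemma 1

We have $g_0=1$ and $|g_j/g_{j-1}|=4Lj/((2j+1)(2j+2))\le L/j$. Thus $|g_j|\le L^j/j!$. The sequence $H_k-\ln(k+1)$ increases to $\gamma$, and $H_{k+1}-\ln(k+1)$ decreases to $\gamma$. Therefore
$$|\ell(k)-\ln(k+1)|\le\frac1{k+1}+\frac{e^L-1}{k+1}=\frac{e^L}{k+1}.$$
The inequality $y^2\le2\cosh y-2$ reads $(\ln x)^2\le x+1/x-2$. Taking $x=(k+1)/\lambda$ gives
$$(\ell(k)-\ln\lambda)^2\le2\Big(\frac{k+1}{\lambda}+\frac{\lambda}{k+1}-2\Big)+\frac{2e^{2L}}{(k+1)^2}. \tag{14}$$
Taking expectations and using (3) proves (6). By (3) and (14), the left side of (7) equals
$$\lambda\,\mathbb E\big[(Z+1)(\ell(Z)-\ln\lambda)^2\big]\le2\,\mathbb E(Z+1-\lambda)^2+2e^{2L}=2\lambda+2+2e^{2L},$$
which proves (7).

For (5), the cosine series gives
$$\sum_{j\ge0}g_j\frac{\lambda^j}{j!}=\frac{1-\cos(2\sqrt{L\lambda})}{2L\lambda}=\frac{\sin^2\sqrt{L\lambda}}{L\lambda},$$
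which is (2). Since $\ell$ grows logarithmically, $\mathbb E\ell(Z)$ can be differentiated term by term. Using (3) and $g_0=1$,
$$\frac{d}{d\lambda}\mathbb E\ell(Z)=\mathbb E[\ell(Z+1)-\ell(Z)]=\mathbb E\frac{1-g_{Z+1}}{Z+1}=\frac{1-\mathbb Eg_Z}{\lambda}.$$
So $\eta'(\lambda)=-\mathbb Eg_Z/\lambda$. By (6), $\eta(\lambda)\to0$ as $\lambda\to\infty$. Integration gives the formula in (5), whose integrand lies in $[0,1/(Lt^2)]$. $\square$

### B. Proof of Lemma 2

Assume $\Delta>0$, and let $\hat D$ have maximum risk $R$. Consider the test that picks the $s$ for which $d_s$ is nearer to $\hat D$. Under $\pi_s$, it errs only if $|D(P\|Q)-d_s|>\Delta/4$ or $|\hat D-D(P\|Q)|\ge\Delta/4$. Each error probability is thus at most $\beta+16R/\Delta^2$. The two error probabilities of any test sum to at least $1-V(F_0,F_1)$. $\square$

### C. Proof of Lemma 3

Let $\mathcal X=\{1^2,2^2,\dots,K^2\}\cup\{2,3,5\}$, and expand in partial fractions:
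$$r(t):=\prod_{x\in\mathcal X}\frac1{1+t/x}=\sum_{x\in\mathcal X}\frac{w_x}{x+t},\qquad w_x=x\prod_{y\in\mathcal X\setminus\{x\}}\frac1{1-x/y}. \tag{15}$$
Since $r(t)=O(t^{-K-3})$ at infinity, expanding in powers of $1/t$ shows that
$$\sum_xw_xx^j=0\qquad(0\le j\le K). \tag{16}$$
In particular, $t\,r(t)=-\sum_xxw_x/(x+t)$. Integrate this identity and (15) over $(0,\infty)$. The terms at infinity vanish by (16). Also $r(t)\ge e^{-3t}$, because $\sum_x1/x<3$. Hence
$$-\sum_xw_x\ln x=\int_0^\infty r(t)\,dt\ge\frac13,\qquad\sum_xw_x\,x\ln x=\int_0^\infty t\,r(t)\,dt\ge\frac19. \tag{17}$$

Next we show that $\sum_xx|w_x|=O(1)$, uniformly in $K$. For $x=j^2$, the other squares contribute to $|w_x|$ the factor
$$\prod_{\substack{1\le i\le K\\ i\ne j}}\frac{i^2}{|i-j|\,(i+j)}=\frac{2\,(K!)^2}{(K-j)!\,(K+j)!}\le2.$$
The points $2,3,5$ contribute a factor $O(j^{-6})$. So $x|w_x|=O(j^{-2})$, which is summable. For $x\in\{2,3,5\}$, the weight $w_x$ is bounded in $K$, because $\prod_{i\ge1}(1-x/i^2)$ converges to a nonzero limit.

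By (16), the positive and negative parts of $w$ have the same mass $z$, and $1\le w_1\le z=O(1)$. Let $\nu_0,\nu_1$ be these two parts divided by $z$. Their moments agree by (16), their common mean is $\sum_xx|w_x|/(2z)=O(1)$, and (17) gives the two separations. $\square$

### D. Proof of Lemma 4

Consider an auxiliary experiment which, given the weights, reveals independent Poisson counts with means $16ma_i$ and $16nb_i$. Let $G_s$ be its law under prior $s$.

We bound $V(G_0,G_1)$ by the usual moment-matching argument (cf. [4], [5]). Put $\Lambda=K/12$ and expand
$$\mathbb P(\mathrm{Poi}(\theta)=j)=\sum_{l\ge0}\frac{(-1)^l\theta^{j+l}}{j!\,l!}.$$
For a count with random mean $\theta$, the terms with $j+l\le K$ have equal expectations under both priors. The two laws of this count are therefore at distance at most
$$\sum_{j+l>K}\frac{\Lambda^{j+l}}{j!\,l!}=\sum_{h>K}\frac{(2\Lambda)^h}{h!}\le e^{-K}e^{2e\Lambda}\le e^{-K/2}.$$
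Both $G_s$ are product measures, so $V(G_0,G_1)\le Se^{-K/2}$.

Now list the symbols of each auxiliary histogram in uniformly random order. Given the weights, this produces independent i.i.d. samples from $P$ and $Q$, of sizes $M'\sim\mathrm{Poi}(16mA)$ and $N'\sim\mathrm{Poi}(16nB)$. Independently generate the sample sizes $M,N$ of the actual model, which have means $m,n$. Keep the first $M$ and $N$ observations.

This procedure does not use the weights, and it reproduces the actual experiment unless $M>M'$ or $N>N'$. By (3) and $A\ge1$,
$$\mathbb P(M>M')\le\mathbb E\frac{M}{M'+1}\le\frac1{16},$$
and likewise for $N$. So its output under $G_s$ is within total variation $1/8$ of $F_s$. Applying a common randomized map cannot increase total variation. Hence $V(F_0,F_1)\le\frac14+V(G_0,G_1)$. $\square$
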